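# Dynamic priority policies with mean waiting time formulas in multi-class M/G/1 queues: classification and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete class of priority policies is most useful when its mean waiting times can be computed. We determine, within two broad families, which policies have a mean waiting time formula in the non-preemptive, work conserving M/G/1 queue with $N$ classes. The policy is held fixed. The formula must hold for all stable inputs, and it may use the arrival rates and any finite number of service time moments.

The first result covers every randomized policy that uses only the queue lengths and the class just served. Such a policy has a formula if and only if it is a limit of an explicit $N(N-1)$-parameter family, which we call *roving priority*. One linear system then gives its mean waiting times. For every other such policy, there is a class in which mean waiting times distinguish any two service time distributions, under suitable background traffic. If the class just served is not used, the only solution is relative priority, possibly within strict priority levels.

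The second result covers policies that use only head-of-line delays. It assumes a regularity condition that holds for index rules and is automatic for two classes. Here the only solution is Kleinrock's delay dependent priority, again within levels.

Consequently, non-degenerate probabilistic priority, earliest due date and head of line priority jump policies have no such formula. For two classes we also obtain a complete family with closed form synthesis, in which one queue is served exhaustively.

## 1 Introduction

A server shared by several classes of customers can trade the delay of one class against that of another. In the non-preemptive M/G/1 queue, the achievable mean waiting time vectors form a polytope [6]. A parametrized family of policies that attains the whole polytope is called *complete* [21]. Optimal control over all policies then reduces to optimization over a few parameters, provided that the mean waiting times are known as functions of those parameters.

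Gupta, Hemachandra and Venkateswaran [10] showed that five families are complete for two classes:

- delay dependent priority (DDP) [15];
- relative priority (RP) [12];
- earliest due date (EDD) [9];
- head of line priority jump (HOL-PJ) [19];
- probabilistic priority (PP) [13].

These families differ sharply in tractability. DDP and RP have formulas in the first two service time moments. The equations for EDD and HOL-PJ contain unknown distributions, and for PP the analysis in [10, 13] rests on approximations. For this reason the control problems of [10] are solved through RP. That paper closes by asking for new complete schemes with synthesis algorithms.

This raises a question that completeness does not answer: *which policies have a mean waiting time formula at all?* The missing formulas might be waiting to be found, and there might be other tractable policies. We settle both points for two families that together contain all five schemes.

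Earlier work on this question supplies sufficient conditions. Two-moment formulas are known for strict priority [5], DDP [15, 16], RP [12] and exhaustive service [24]. In polling systems the standard sufficient condition is Resing's branching property [23], which has been extended to Markovian routing in [7]. For processor sharing networks, Bonald and Proutière [3] characterized insensitivity of the whole stationary distribution. Our requirement concerns only means, and it allows any finite number of moments. We know of no earlier classification under this requirement.

The contributions are as follows.

1. **Classification.**
   - A policy based on the queue lengths and the class just served has a finite-moment formula exactly when it is a limit of roving priority policies (Theorem 3.6). Two moments then suffice. Otherwise, in some class, no two different service laws can be substituted for one another.
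   - Among policies based on queue lengths alone, only RP with priority levels has a formula (Theorem 3.7).
   - Among regular policies based on head-of-line delays, only DDP with priority levels has a formula (Theorem 3.8).
2. **Applications.**
   - PP, EDD and HOL-PJ have no finite-moment formula, except in degenerate cases.
   - For two classes, the solvable queue-length policies form a triangle. Two of its sides give a complete family with explicit synthesis.
   - If a queue-length policy has a formula for the means, it has formulas for all joint queue length moments, given enough finite service moments.

The proofs probe the queue with rare long services among very short ones. This is a light traffic argument in the spirit of [22], and it isolates the order in which a policy clears a backlog. A Fourier argument shows that a formula can exist only if the relative order of two customers, in distribution, ignores everybody else. We then find all queue-length policies with this property. In the language of choice theory, the answer is Luce's model [20] for policies without memory. With one step of memory it is a version of the Markov chain choice model [2].

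### 1.1 Paper organization

Section 2 gives the model and the policies. Section 3 contains the classification, and Section 4 applies it. Section 5 discusses its scope. The longer proofs are in Appendices A to C.

## 2 Dynamic priority policies and finite-moment formulas

There are $N\ge2$ classes and one server. Class $i$ arrives in an independent Poisson stream of rate $\lambda_i>0$. Its service times are independent, with a law on $(0,\infty)$ that has moments $m_i=m_i^{(1)}$ and $m_i^{(2)}<\infty$. Put
$$\rho_i=\lambda_im_i,\qquad r_i=\tfrac12\lambda_im_i^{(2)},\qquad \rho=\sum_i\rho_i,\qquad W_0=\sum_ir_i .$$
An *input* is a choice of rates and laws with $\rho<1$.

Policies are non-preemptive and work conserving, and they do not see service times in advance. Switching between classes takes no time. A policy is a fixed rule whose parameters do not change with the input. We write $w=(w_1,\dots,w_N)$ for the stationary mean waiting times in queue.

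**Definition 2.1.** A policy has a *finite-moment formula* if there is a $K$ such that, among inputs with finitely supported service laws, $w$ is determined by the arrival rates and the first $K$ moments of each law.

**Definition 2.2.** Let $B,B'$ be laws on $(0,\infty)$ with finite second moments. Take any input with deterministic service times. Add to class $l$ a Poisson stream whose service law is either $B$ or $B'$, at any rate that keeps both queues stable. The added customers are treated like all other class $l$ customers. We call $B$ and $B'$ *interchangeable in class $l$* if the two choices always give the same $w$.

Both definitions are deliberately weak, which strengthens the necessity results. The formulas we obtain hold for all inputs. Under Definition 2.1, any two finitely supported laws with the same first $K$ moments are interchangeable in every class.

### 2.1 Queue-length policies

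Suppose a class $l$ service ends with $n=(n_1,\dots,n_N)\ne0$ customers waiting. A *queue-length policy* serves class $i$ next with probability $\pi_i(l,n)$, where $\pi_i(l,n)=0$ if $n_i=0$. The functions $\pi_i$ are otherwise arbitrary. The policy is *memoryless* if it does not depend on $l$.

The order within a class does not affect $w$. We therefore let the server choose uniformly within the selected class.

*RP with levels* partitions the classes into ranked levels and gives each class a weight $p_i>0$. If $L$ is the highest level with a waiting customer, then
$$\pi_i(n)=\frac{p_in_i}{\sum_{j\in L}p_jn_j},\qquad i\in L .$$
A single level gives RP, and singleton levels give strict priority.

PP is a memoryless policy that uses only the set of non-empty queues. With two classes, it serves class 1 with probability $p_1$ whenever both classes are waiting. Threshold rules, longest queue first, and exhaustive or Bernoulli polling are also queue-length policies.

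### 2.2 Roving priority policy

Let $G=(g_{ij})$ be the generator of an irreducible Markov chain on the classes. After a class $l$ service, a pointer starts at $l$ and moves according to $G$. While at $i$, it stops at rate $n_i$. The class at which it stops is served. This selection takes no real time. With $D_n=\operatorname{diag}(n)$,
$$\pi^G_i(l,n)=\big[(D_n-G)^{-1}D_n\big]_{li}. \tag{1}$$

Thus the pointer leaves a queue holding $n_i$ customers with probability $g_i/(n_i+g_i)$, where $g_i=-g_{ii}$. A leaving probability of this form appears in the single-queue back-off model of Bouman et al. [4].

The choice $g_{ij}=cp_j$ with $c\to\infty$ gives RP. Scaling $G$ down to zero gives exhaustive service with Markovian routing. In general the policy lacks Resing's branching property. For example, if $g_i=1$ and nobody arrives, a visit leaves behind a uniformly distributed number of customers, whereas branching would leave a binomial number.

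### 2.3 Head-of-line delay policies

A *delay policy* serves each queue in order of arrival. Let $T$ be the set of non-empty queues, and let $t=(t_i)_{i\in T}$ be the delays of their first customers. Class $i\in T$ is served with probability $\pi_i(T,t)$, a Borel function of $t$. The policy is *regular* if
$$\pi_i(T,t)\le\pi_i\big(\{i,j\},(t_i,t_j)\big)\qquad\text{for distinct } i,j\in T. \tag{2}$$

For $N=2$ this is automatic. It also holds for every index rule, which serves the largest $q_i(t_i)$ and breaks ties in a fixed order. EDD and HOL-PJ have $q_i(t)=t-u_i$, and DDP has $q_i(t)=b_it$.

For $0<b_1\le\dots\le b_N$, Kleinrock's formula for DDP [15, 16] is
$$w_k=\frac{W_0/(1-\rho)-\sum_{i<k}\rho_iw_i(1-b_i/b_k)}{1-\sum_{i>k}\rho_i(1-b_k/b_i)}. \tag{3}$$
*DDP with levels* applies DDP within the highest non-empty level. Such mixed rules were used for synthesis in [8].

## 3 Classification of policies with a finite-moment formula

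Consider a class $l$ service of length $x$ that starts with nobody waiting. When it ends, stop the arrivals and let the policy clear the backlog in zero time, so that all delays stay frozen. For $j\ne k$, let $\Phi^l_{jk}(\lambda,x)$ be the expected number of pairs in which a class $j$ customer is served before a class $k$ customer. Then
$$\Phi^l_{jk}(\lambda,x)+\Phi^l_{kj}(\lambda,x)=\lambda_j\lambda_kx^2. \tag{4}$$

**Lemma 3.1.** *Under a queue-length policy or a delay policy, let $B,B'$ be interchangeable in class $l$. Then they have the same second moment, and*
$$\int\Phi^l_{jk}(\lambda,x)\,(B-B')(dx)=0\qquad\text{for all }\lambda\in(0,\infty)^N\text{ and }j\ne k .$$

*Proof.* See Appendix B. ∎

### 3.1 Queue-length policies

Let $I^l_{jk}(n)$ be the same expected number of pairs, given that the backlog is $n$. Write $e_j$ for the unit vectors, and set
$$a^l_{jk}=\pi_j(l,e_j+e_k)\quad(j\neq k),\qquad a^l_{jj}=\tfrac12 .$$

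**Lemma 3.2.** *If two distinct laws are interchangeable in class $l$, then $I^l_{jk}(n)=a^l_{jk}n_jn_k$ for all $n$ and all $j\ne k$.*

*Proof.* See Appendix B. ∎

We now describe the policy in terms of individual customers. Let $T$ be a finite non-empty set of customers. For $u\notin T$, let $H_T(u,v)$ be the probability that $v\in T$ is selected when $u$ has just been served and $T$ is waiting. For $u\in T$, put $H_T(u,v)=\mathbf 1\{u=v\}$.

Call the policy *consistent* if
$$\sum_{x\in T}H_T(u,x)H_A(x,v)=H_A(u,v)\qquad\text{for all } u \text{ and all } v\in A\subseteq T. \tag{5}$$
So the presence of other customers does not change the probability that $v$ is the first member of $A$ to be served. Equation (5) is the usual compatibility relation for hitting distributions of a Markov process; compare [17].

**Lemma 3.3.** *If $I^l_{jk}(n)=a^l_{jk}n_jn_k$ for all $l$, all $n$ and all $j\neq k$, then the policy is consistent.*

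**Lemma 3.4.** *A queue-length policy is consistent if and only if it is a pointwise limit of roving priority policies.*

**Lemma 3.5.** *Under a consistent policy and any input, $w_k=z_{kk}$, where $z$ is the unique solution of*
$$z_{jk}=\sum_{l=1}^Na^l_{jk}\big[\rho_l(z_{lj}+z_{lk})+2r_l\big],\qquad 1\le j,k\le N. \tag{6}$$

*Proofs.* See Appendix B. ∎

These lemmas give the main result.

**Theorem 3.6.** *For a queue-length policy, the following are equivalent.*

- *(a) It has a finite-moment formula.*
- *(b) In each class, some two distinct laws are interchangeable.*
- *(c) It is consistent.*
- *(d) It is a pointwise limit of the roving priority policies (1).*

*In that case $w$ is given by (6) for every input. It is rational in the loads $\rho_i$ and linear in the $r_i$.*

*Proof.* For every $K$ there are distinct finitely supported laws with the same first $K$ moments, so (a) implies (b). Lemmas 3.2 and 3.3 show that (b) implies (c). Lemma 3.5 shows that (c) implies (a) and gives the formula. Lemma 3.4 is the equivalence of (c) and (d). ∎

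There is thus no intermediate case. Either two moments always suffice, or in some class every two different laws can be told apart by mean waiting times.

### 3.2 Memoryless policies

**Theorem 3.7.** *A memoryless queue-length policy has a finite-moment formula if and only if it is RP with levels. Under any other memoryless queue-length policy, no two distinct laws are interchangeable in any class.*

*Proof.* See Appendix C. ∎

### 3.3 Head-of-line delay policies

**Theorem 3.8.** *A regular delay policy has a finite-moment formula if and only if it agrees with DDP with levels for Lebesgue almost all delays. For $N=2$ this covers every delay policy.*

*Proof.* See Appendix C. ∎

## 4 Applications of the classification

### 4.1 PP, EDD and HOL-PJ policies

**Corollary 4.1.**

*(i) Suppose a memoryless policy uses only the set of non-empty queues and is not strict priority. Then it has no finite-moment formula, and no two distinct laws are interchangeable in any class. This includes 2-class PP with $0<p_1<1$.*

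*(ii) EDD and HOL-PJ have no finite-moment formula when the $u_i$ are finite and not all equal.*

*Proof.* RP with a level containing two or more classes depends on the actual queue lengths, so (i) follows from Theorem 3.7. If $u_j\ne u_k$, the boundary $t_j-t_k=u_j-u_k$ is not a ray through the origin. Hence (ii) follows from Theorem 3.8. ∎

For two classes, [10] converts RP into DDP by a map that depends only on $\rho$. For the policies in Corollary 4.1, no conversion into DDP can depend only on arrival rates and finitely many moments. Composing such a conversion with (3) would give a finite-moment formula.

### 4.2 A complete policy for 2-class queues

Let $\theta_0,\theta_1,\theta_2\ge0$ have sum 1. When both queues are non-empty, define the switching probabilities
$$\pi_2(1,n)=\frac{\theta_1n_2}{\theta_0n_1n_2+\theta_1n_2+\theta_2n_1},\qquad \pi_1(2,n)=\frac{\theta_2n_1}{\theta_0n_1n_2+\theta_1n_2+\theta_2n_1}. \tag{7}$$
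The vertices of this triangle are exhaustive service and the two strict priorities. The side $\theta_0=0$ is RP.

Put $\bar w=W_0/(1-\rho)$ and $c_i=\rho_i\bar w+r_i$.

**Theorem 4.2.** *For $N=2$, the queue-length policies with a finite-moment formula are exactly those in (7). Their mean waiting times are $w_1=\bar w-\rho_2d$ and $w_2=\bar w+\rho_1d$, where*
$$d=\frac{(1-2\theta_1)c_1-(1-2\theta_2)c_2}{1-\rho+\theta_1\rho_1+\theta_2\rho_2+2\theta_0\rho_1\rho_2}. \tag{8}$$
*The subfamily $\theta_1\theta_2=0$ is complete. Let $\Delta=1-\rho+2\rho_1\rho_2$ and $d_0=(c_1-c_2)/\Delta$. An achievable target $d\ge d_0$ is attained by*
$$\theta_1=0,\qquad\theta_2=\frac{\Delta\,(d-d_0)}{2c_2-\rho_2(1-2\rho_1)d}. \tag{9}$$
*Targets $d\le d_0$ are attained by exchanging the classes.*

*Proof.* See Appendix C. ∎

Under (9), class 1 is served exhaustively. When both classes are waiting, the server leaves class 2 with probability $\theta_2/(\theta_0n_2+\theta_2)$. If $\theta_2<1$, it therefore seldom leaves a long queue. This gives, for two classes, a complete scheme with a synthesis rule of the kind requested in [10].

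### 4.3 Higher moments of the queue lengths

**Theorem 4.3.** *Let a queue-length policy have a finite-moment formula, and let the service laws have finite moments of order $K+1$. Then the stationary joint moments of the numbers waiting, up to order $K$, are rational functions of the arrival rates and the first $K+1$ service moments.*

*Proof.* See Appendix C. ∎

## 5 Discussion

Within the two families studied here, the formulas of Kleinrock and of Haviv and van der Wal are the only ones available to policies without memory. Remembering the class just served adds exactly the roving priority policies and their limits. One system of equations, (6), covers strict priority, relative priority, exhaustive polling and the roving policies between them.

The negative results concern formulas in finitely many moments that hold for all inputs. They do not exclude expressions involving whole transforms. Nor do they exclude formulas for special inputs, such as symmetric or exponential ones.

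Policies with longer memory, such as gated service, are outside the classification. So are policies that combine queue lengths with delays. We do not know whether regularity can be dropped from Theorem 3.8 when $N\ge3$.

## Appendix A. Identities valid for every policy

Our policies regenerate when the system empties, so the long-run averages below exist.

Let $y_{jk}$ be the rate of ordered pairs of customers, of classes $j$ and $k$, such that the first starts service while the second is waiting. Put $z_{jk}=y_{jk}/(\lambda_j\lambda_k)$. Let $x_{lk}$ be the time average of the number of waiting class $k$ customers, multiplied by the indicator that class $l$ is in service. Variables of this type are standard in the achievable region method [1].

Suppose a class $l$ service starts with $q$ class $k$ customers waiting. On average it contributes $qm_l+\lambda_km_l^{(2)}/2$ to the integral that defines $x_{lk}$. Hence
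$$x_{lk}=\lambda_k(\rho_lz_{lk}+r_l). \tag{A.1}$$
By Little's law,
$$w_k=W_0+\sum_l\rho_lz_{lk}. \tag{A.2}$$

Say that two customers *meet* when one arrives while the other is waiting. Arrivals are Poisson, so ordered pairs of classes $(j,k)$ meet during class $l$ services at rate $\lambda_jx_{lk}+\lambda_kx_{lj}$. This also holds for $j=k$. One member of each pair is served first, so
$$z_{jk}+z_{kj}=w_j+w_k,\qquad z_{kk}=w_k. \tag{A.3}$$

A customer waits no longer than the busy period generated by the work it finds on arrival. The mean work is $W_0/(1-\rho)$. Together with (A.2), this gives
$$W_0\le w_k\le W_0/(1-\rho)^2. \tag{A.4}$$
In particular, all these averages are finite.

## Appendix B. Proofs of lemmas

**Proof of Lemma 3.1.** Fix $\lambda,s\in(0,\infty)^N$. Give class $i$ the rate $\lambda_i$ and the deterministic service time $\delta^2s_i$. Add to class $l$ a stream of rate $\delta^3$ with law $B$, and let $b=\int x^2B(dx)$. As $\delta\downarrow0$,
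$$\rho_i=\delta^2\lambda_is_i+O(\delta^3),\qquad W_0=\tfrac12\delta^3b+O(\delta^4).$$
By (A.4), $w_k/\delta^3\to b/2$. Interchangeability therefore forces $B'$ to have second moment $b$. The two inputs then have exactly the same $W_0$.

Busy periods started by an added customer occur at rate $(1-\rho)\delta^3$. Condition on the first service having length $x$. With probability tending to 1, its backlog contains no added customer and is cleared before any further arrival.

The law of the clearing order converges to the law used to define $\Phi^l_{jk}$. For a queue-length policy this is immediate. For a delay policy, given the backlog sizes, the probability of a class sequence is an integral over the arrival times. The integrand is a finite product of bounded Borel functions whose arguments are translated by $O(\delta^2)$. Convergence follows from continuity of translation in $L^1$.

Fatou's lemma now gives, for $j\ne k$,
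$$\liminf_{\delta\downarrow0}\,y_{jk}/\delta^3\ \ge\ \int\Phi^l_{jk}\,dB .$$
By (A.3), $(y_{jk}+y_{kj})/\delta^3\to\lambda_j\lambda_kb$. By (4), this limit is the sum of the two lower bounds. So each $y_{jk}/\delta^3$ converges to its lower bound. Equation (A.2) yields
$$\frac{\lambda_k(w_k-W_0)}{\delta^5}\longrightarrow \frac{s_k\lambda_k^2b}{2}+\sum_{j\ne k}s_j\int\Phi^l_{jk}\,dB .$$
The left side is unchanged when $B$ is replaced by $B'$. Since $s$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 3.2.** Write $I=I^l_{jk}$, so that $0\le I(n)\le n_jn_k$. The backlog has independent Poisson coordinates. Hence $\Phi^l_{jk}(\lambda,x)=\lambda_j\lambda_kx^2\,\Psi(x\lambda)$, where
$$\Psi(y)=e^{-\sum_i y_i}\sum_n\frac{I(n+e_j+e_k)}{(n_j+1)(n_k+1)}\,\frac{y^n}{n!}.$$
The function $\Psi$ is entire. It takes values in $[0,1]$ on the positive orthant, and $\Psi(0)=a^l_{jk}$.

Fix $\lambda$ and put $\psi(t)=\Psi(e^t\lambda)-\Psi(0)$. This function is bounded and continuous, and it is $O(e^t)$ as $t\to-\infty$. Let $\sigma$ be the image of the signed measure $x^2(B-B')(dx)$ under $x\mapsto-\log x$. It is finite and non-zero. Lemma 3.1, applied at the rates $e^t\lambda$, gives $\psi*\sigma=0$.

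We show that $\psi=0$. The argument is an elementary case of Levinson's gap principle [18]. We use Wiener's lemma [14, Chapter VIII]: if $f,\phi\in L^1(\mathbb R)$, $\hat\phi$ has compact support, and $\hat f$ has no zero on that support, then $\phi=f*g$ for some $g\in L^1(\mathbb R)$.

The continuous function $\hat\sigma$ has no zero on some interval $[\xi_0-3\varepsilon,\xi_0+3\varepsilon]$. Choose a non-zero Schwartz function $\chi$ with $\hat\chi$ supported in $[-\varepsilon,\varepsilon]$. For $|\xi-\xi_0|\le\varepsilon$, let $\phi(t)=\chi(-t)e^{i\xi t}$. Apply Wiener's lemma with $f$ equal to $\sigma$ convolved with a Gaussian density. Since $\psi*f=0$, we get $\psi*\phi=0$. Evaluating at $0$ gives
$$F(\xi):=\int\chi(t)\psi(t)e^{-i\xi t}\,dt=0\qquad\text{for }|\xi-\xi_0|\le\varepsilon .$$

By the decay of $\psi$ at $-\infty$, the function $F$ is analytic in the strip $-1<\operatorname{Im}\xi<0$ and continuous up to the real axis. It vanishes on a real interval, so Schwarz reflection gives $F\equiv0$. Thus $\chi\psi=0$. The zeros of $\chi$ are isolated, and hence $\psi=0$.

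As $\lambda$ was arbitrary, $\Psi$ is constant. Comparing coefficients in its series gives $I(n)=a^l_{jk}n_jn_k$. ∎

**Proof of Lemma 3.3.** For distinct customers $v,v'$, put $h_{vv'}(u)=H_{\{v,v'\}}(u,v)$.

Suppose a set $T\supseteq\{v,v'\}$ is cleared after $u\notin T$ is served. Then $v$ precedes $v'$ with probability $h_{vv'}(u)$. For different classes, this follows from the hypothesis and symmetry within classes. For equal classes, both sides are $1/2$. Conditioning on the first selection gives
$$H_Th_{vv'}=h_{vv'}\qquad\text{whenever }v,v'\in T, \tag{B.1}$$
where $H_Tf(u)=\sum_xH_T(u,x)f(x)$.

*Claim.* For $|A|\ge2$, the functions $h_{vv'}$ with $v,v'\in A$, restricted to $A$, span $\mathbb R^A$.

For $|A|=2$ they are the two indicator functions. Let $|A|\ge3$ and use induction. For $u\in A$, consider the linear functional
$$\ell_u(f)=f(u)-H_{A\setminus\{u\}}f(u).$$
By (B.1), the functions $h_{vv'}$ with $v,v'\ne u$ lie in $\ker\ell_u$. By induction, their restrictions span $\mathbb R^{A\setminus\{u\}}$. Therefore they span $\ker\ell_u$.

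If the full span were a proper subspace, all these kernels would coincide. All the $\ell_u$ would then be multiples of one vector. Now $\ell_u$ has coefficient 1 at $u$ and non-positive coefficients elsewhere. So every coordinate of that vector would be non-zero and opposite in sign to every other coordinate. This is impossible with three or more coordinates, and the claim follows.

Now let $A\subseteq T$ with $|A|\ge2$. Both sides of (5), as functions of $v$, are measures on $A$. By (B.1), both give $h_{vv'}$ the integral $h_{vv'}(u)$ for all $v,v'\in A$. By the claim they are equal. The case $|A|=1$ is trivial. ∎

**Proof of Lemma 3.4.** Consider a roving policy. Give each customer an independent unit exponential clock that runs only while the pointer is at its class. The selected customer is the first whose clock rings.

Suppose the first ring in $T$ belongs to $x\notin A$. At that moment the pointer is at the class of $x$, and the residual clocks in $A$ are again independent unit exponentials. This proves (5). The identity is preserved under pointwise limits.

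Conversely, let $\pi$ be consistent, and fix an integer $M\ge2$. We construct a generator $G$ that does not depend on $n$ and show that $\pi^G$ is close to $\pi$.

Let $J$ contain $M$ customers of each class. Let $x_0\notin J$ have class $l$, and let $x_1,\dots,x_{MN}$ be the order in which $J$ is cleared after $x_0$ is served. Independently choose an index $\kappa$ with $\mathbb P(\kappa=t)$ proportional to $M^{-t}$ for $1\le t\le MN$. Define
$$P(l,i)=\mathbb P(x_\kappa\text{ has class }i),\qquad G=M(P-\mathrm{Id}).$$
Every entry of $P$ is positive, so $G$ is irreducible.

Fix a class $k$ and a vector $n\ne0$ with $|n|=\sum_in_i\le M$. Choose $A\subseteq J$ with class counts $n$. Put
$$f(l)=\pi_k(l,n),\qquad S=D_n/M,\qquad \bar f=f+S(e_k-f).$$
Let $F(x)$ be the mass that $H_A(x,\cdot)$ gives to class $k$. By symmetry within classes,
$$\mathbb EF(x_\kappa)=(P\bar f)(l),\qquad\mathbb P(x_\kappa\in A)=(PS\mathbf 1)(l).$$

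Let $\tau$ be the first $t$ with $x_t\in A$. By (5), $F(x_{t\wedge\tau})$ is a martingale. Hence $f(l)=\mathbb EF(x_{\kappa\wedge\tau})$. Moreover,
$$\mathbb P(\kappa>\tau)\le\frac{\mathbb P(\kappa=\tau)}{M-1}\le\frac{\mathbb P(x_\kappa\in A)}{M-1}.$$
Since $0\le F\le1$, it follows that
$$f=P\bar f+\eta,\qquad|\eta|\le\frac{PS\mathbf 1}{M-1}\quad\text{coordinatewise}.$$

Let $\tilde f(l)=\pi^G_k(l,n)$. By (1), $(S+\mathrm{Id}-P)\tilde f=Se_k$. Therefore
$$(S+\mathrm{Id}-P)(\bar f-\tilde f)=S(\bar f-f)+\eta .$$
The matrix $R=(S+\mathrm{Id}-P)^{-1}$ is non-negative and satisfies $RS\mathbf 1=\mathbf 1$. From $RP=R+RS-\mathrm{Id}$ and $S\mathbf 1\le\mathbf 1$, we obtain $RPS\mathbf 1\le2\cdot\mathbf 1$. Also $|\bar f-f|\le|n|/M$. Thus
$$|\pi_k(l,n)-\pi_k^G(l,n)|\le\frac{2|n|}{M}+\frac{2}{M-1}.$$
Letting $M\to\infty$ completes the proof. ∎

**Proof of Lemma 3.5.** Suppose that a set $A$ of customers is waiting while $u_0$ is in service. Let $u_1,u_2,\dots$ be the customers served next. Until a member of $A$ is selected, every waiting set contains $A$, whatever else arrives. By (5), $H_A(u_t,v)$ is a bounded martingale up to that time. The time is finite because the busy period ends. Hence, given the past,
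$$\mathbb P(v\text{ is the first member of }A\text{ to be served})=H_A(u_0,v). \tag{B.2}$$

In particular, suppose customers of classes $j$ and $k$ meet during a class $l$ service. The class $j$ customer is served first with probability $a^l_{jk}$. The meeting rates of Appendix A give
$$y_{jk}=\sum_la^l_{jk}(\lambda_jx_{lk}+\lambda_kx_{lj}).$$
Substituting (A.1) gives (6), and $w_k=z_{kk}$ by (A.3).

For uniqueness, let $\mathcal M$ be the linear part of the right side of (6). Use the norm $\|z\|=\sum_{j,k}\rho_j\rho_k|z_{jk}|$. Since $a^l_{jk}+a^l_{kj}=1$,
$$\|\mathcal Mz\|\le\sum_{l,j,k}\rho_l\rho_j\rho_k\,(a^l_{jk}+a^l_{kj})\,|z_{lj}|=\rho\|z\| .$$
So $\mathcal M$ is a contraction. ∎

## Appendix C. Proofs of theorems

**Proof of Theorem 3.7.** RP with levels is consistent. Indeed, it selects the first customer in the order determined by level and then by independent exponential clocks of rates $p_i$. Lemma 3.5 gives its formula.

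Conversely, let a memoryless policy have two distinct interchangeable laws in one class. The counts $I^l_{jk}$ do not depend on $l$, so Lemmas 3.2 and 3.3 give consistency.

Write $a_{jk}=a^l_{jk}$. Apply (5) to a pair of waiting customers of classes $j\ne k$. This gives
$$a_{jk}=\frac{\pi_j(n)}{n_j}+\Big(1-\frac{\pi_j(n)}{n_j}-\frac{\pi_k(n)}{n_k}\Big)a_{jk},$$
which is equivalent to
$$a_{kj}\,\frac{\pi_j(n)}{n_j}=a_{jk}\,\frac{\pi_k(n)}{n_k}\qquad(n_j,n_k>0). \tag{C.1}$$

Let $L$ be the set of classes with $p_j:=\pi_j(\mathbf 1)>0$. Taking $n=\mathbf 1$ in (C.1) shows that $a_{jk}=p_j/(p_j+p_k)$ for $j,k\in L$. It also shows that $a_{jk}=1$ for $j\in L$ and $k\notin L$.

So whenever a class in $L$ is waiting, (C.1) forces $\pi_k(n)=0$ outside $L$, and $\pi_j(n)\propto p_jn_j$ inside $L$. Repeat the argument for vectors $n$ supported outside $L$. The policy is RP with levels. Both assertions follow. ∎

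**Proof of Theorem 3.8.**

*Sufficiency.* Label customers in order of arrival from the start of a busy period. Every decision time is a sum of service times over one of countably many finite sets of labels. The arrival times of any specified later customers have a joint density and are independent of the service times. So, almost surely, the vector of head-of-line delays avoids any given null set. Changing a policy on a null set therefore does not change $w$.

For DDP, (3) is a two-moment formula. DDP with levels is the limit of DDP as the ratios of slopes between levels tend to infinity. Almost surely, the service order in a busy period eventually equals the limiting order. The total wait in a busy period is at most its length times its number of customers. This bound is integrable and does not depend on the policy. The means therefore converge, and the limit again depends only on the $\rho_i$ and $W_0$.

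*Necessity.* Suppose there is a formula in $K$ moments. Fix $j\ne k$ and write $\Phi=\Phi^l_{jk}$, which does not depend on $l$.

*Step 1: pair counts.* Take any $K+2$ distinct positive points. The divided difference on these points annihilates polynomials of degree at most $K$. Its positive and negative parts, after normalization, are laws with the same first $K$ moments. By Lemma 3.1, it also annihilates $\Phi(\lambda,\cdot)$.

Hence $\Phi(\lambda,\cdot)$ is a polynomial on $(0,\infty)$. By (4) it lies between $0$ and $\lambda_j\lambda_kx^2$, so
$$\Phi(\lambda,x)=x^2\,\Phi(\lambda,1). \tag{C.2}$$

Let $I(n,x)$ be the expected pair count given the backlog $n$. The delays in this backlog are independent and uniform on $(0,x)$. We have
$$\Phi(\lambda,x)=e^{-x\sum_i\lambda_i}\sum_nI(n,x)\,x^{|n|}\,\frac{\lambda^n}{n!},$$
which is entire in $\lambda$. By (C.2), each Taylor coefficient in $\lambda$ is a constant multiple of $x^2$.

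The coefficient of $\lambda_j\lambda_k$ shows that $I(e_j+e_k,x)$ equals a constant $\alpha$. The coefficient of $\lambda_j^2\lambda_k$ is $x^3\big[\tfrac12I(2e_j+e_k,x)-\alpha\big]$. The bracket is bounded as $x\downarrow0$, so this coefficient must vanish. Treating $\lambda_j\lambda_k^2$ in the same way, we obtain
$$I(2e_j+e_k,x)=I(e_j+2e_k,x)=2\alpha\qquad\text{for all }x>0. \tag{C.3}$$

*Step 2: two non-empty queues.* Let $p(s,t)$ be the probability of choosing $j$ when only $j$ and $k$ are waiting, with head-of-line delays $s$ and $t$.

Let $s>s'$ be the order statistics of two independent uniform variables on $(0,x)$, and let $t$ be another independent uniform variable. Then
$$I(2e_j+e_k,x)=\mathbb E\big[p(s,t)(1+p(s',t))\big],\qquad 2\alpha=\mathbb E\big[p(s,t)+p(s',t)\big].$$
By (C.3), $\mathbb E\big[p(s',t)(1-p(s,t))\big]=0$. The integrand is non-negative and $x$ is arbitrary. Together with the symmetric statement for class $k$, this gives, almost everywhere,
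$$p(s',t)\big(1-p(s,t)\big)=0\quad(s'<s),\qquad \big(1-p(s,t')\big)p(s,t)=0\quad(t'<t).$$
The second relation shows that $p(s,t)=\mathbf 1\{t<h(s)\}$ almost everywhere, for some $h$ with values in $[0,\infty]$. The first shows that $h$ can be taken non-decreasing.

Exchanging $j$ and $k$ if necessary, assume $\alpha\le\frac12$. Differentiate the identity $\iint_{[0,x]^2}p=\alpha x^2$. For almost every $x$,
$$\min\{h(x),x\}+\operatorname{Leb}\{s<x:h(s)>x\}=2\alpha x .$$
If $h(x)\le x$, the second term is zero and $h(x)=2\alpha x$. Otherwise $h(x)>x\ge2\alpha x$.

So $p=1$ almost everywhere on the cone $\{t<2\alpha s\}$. This cone already has area $\alpha x^2$ in each square $[0,x]^2$. Hence $p=0$ almost everywhere outside it.

We conclude that there are numbers $\beta_{jk}=1/\beta_{kj}\in[0,\infty]$ with the following property. When only $j$ and $k$ are waiting, $j$ wins exactly if $t_k<\beta_{jk}t_j$, up to a null set.

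*Step 3: any number of non-empty queues.* By (2), a class that loses a pairwise contest is selected with probability zero. For almost all delays, some class must therefore win all its contests, and that class is selected.

Let $i,j,k$ be distinct, with $\beta_{ij},\beta_{jk},\beta_{ki}$ all positive. If their product exceeded 1, possibly being infinite, the inequalities
$$t_j<\beta_{ij}t_i,\qquad t_k<\beta_{jk}t_j,\qquad t_i<\beta_{ki}t_k$$
would hold on a non-empty open set. There, each of the three classes would lose a contest, which is impossible. So the product is at most 1, and all three factors are finite. Applying the same argument to the reversed triangle shows that the product equals 1.

It follows that the relation $\beta_{jk}>0$ is transitive and ranks the classes in levels. Within a level, $\beta_{jk}=b_j/b_k$ for suitable $b_j>0$. The policy is DDP with these levels and slopes. ∎

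**Proof of Theorem 4.2.** For $N=2$, equation (1) is (7) with $(\theta_0,\theta_1,\theta_2)$ proportional to $(1,g_{12},g_{21})$. These points fill the interior of the triangle. The parameters $\theta_1,\theta_2$ are the switching probabilities at $n=(1,1)$, and (7) is continuous on the closed triangle. The pointwise limits of roving policies therefore form exactly the closed triangle. Theorem 3.6 gives the first assertion.

Equations (A.2) and (A.3) imply the conservation law $\rho_1w_1+\rho_2w_2=\rho\bar w$. So we may write $w_1=\bar w-\rho_2d$ and $w_2=\bar w+\rho_1d$. Then (A.2) gives
$$z_{12}=\bar w+(1-\rho_2)d,\qquad z_{21}=\bar w-(1-\rho_1)d .$$
The two brackets in (6) for the pair $(1,2)$ become
$$X_1=2c_1+\rho_1(1-2\rho_2)d,\qquad X_2=2c_2-\rho_2(1-2\rho_1)d .$$
Equation (6) reads $z_{12}=(1-\theta_1)X_1+\theta_2X_2$. Solving it with $c_1+c_2=\bar w$ gives (8).

The achievable region is the segment between the two strict priority vectors [6]. The path $\theta_1\theta_2=0$ joins those two policies, and (8) is continuous along it. The path is therefore complete.

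On the side $\theta_1=0$, the value of $d$ runs from $d_0$ to its largest achievable value. Solving (8) for $\theta_2$ gives (9). Its denominator is $X_2\ge2r_2>0$. ∎

**Proof of Theorem 4.3.** By Theorem 3.6 the policy is consistent. For a multi-index $\gamma$, write $\binom n\gamma=\prod_i\binom{n_i}{\gamma_i}$.

Let $Y_l^\gamma$ be the rate of class $l$ service starts, each weighted by $\binom n\gamma$, where $n$ is the vector left waiting. Thus $Y^0_l=\lambda_l$. Let $X_l^\gamma$ be the time average of $\binom Q\gamma\mathbf 1\{\text{class }l\text{ in service}\}$, where $Q$ is the vector of numbers waiting.

The length of a busy period and its number of customers have finite moments of order $K+1$. This follows from the moment theorem for first passage times of random walks [11, Chapter 3]. So $X_l^\gamma$ and $Y_l^\gamma$ are finite for $|\gamma|\le K$.

Integrating Poisson factorial moments over one service gives
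$$X_l^\gamma=\sum_{\beta\le\gamma}Y_l^{\gamma-\beta}\,\frac{\lambda^\beta\, m_l^{(|\beta|+1)}}{\beta!\,(|\beta|+1)} .$$

For $|\alpha|\ge2$, waiting sets with class counts $\alpha$ are formed during class $l$ services at rate $\sum_{i:\alpha_i>0}\lambda_iX_l^{\alpha-e_i}$. By (B.2), the first member served has class $j$ with probability $\pi_j(l,\alpha)$. Hence, for $\alpha_j>0$,
$$Y_j^{\alpha-e_j}=\sum_l\pi_j(l,\alpha)\sum_{i:\alpha_i>0}\lambda_iX_l^{\alpha-e_i}.$$

For each order $|\gamma|=1,\dots,K$, these equations form a finite linear system for the $Y_l^\gamma$ in terms of lower orders. Since $\sum_j\pi_j(l,\alpha)=1$, its linear part has norm at most $\rho$ for
$$\|Y\|=\sum_{l,\gamma}m_l\,m^\gamma\,|Y_l^\gamma|,\qquad m^\gamma=\prod_im_i^{\gamma_i}.$$
Each system therefore has a unique solution, rational in the stated quantities. Finally, $\mathbb E\binom Q\gamma=\sum_lX_l^\gamma$ for $\gamma\ne0$. ∎
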